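# Epistemic Uncertainty Certifies Generalization in Multilinear Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictive variance of a variational posterior, a standard measure of epistemic uncertainty (EU), is known to be a lower bound on excess risk. We ask the converse question: what does a small EU guarantee? We answer it for Gaussian mean-field variational inference (VI) in models that are linear in each of $L$ parameter layers, such as matrix and tensor factorizations and deep linear networks. The guarantees hold at every stationary point and for every data distribution with bounded labels. When the prior scale is learned, the variance and Kullback–Leibler (KL) terms of the objective agree up to depth and logarithmic factors. EU then bounds the excess risk from above unless the training data are underfitted. For an arbitrary fixed prior scale, the KL term can be as large as the sample size $N$. Nevertheless, the generalization gap is at most $\mathrm{EU}^{1/(2\lceil L/2\rceil)}+N^{-1/2}$ up to logarithmic factors, and this exponent is optimal for every $L\ge3$. The proof replaces the random perturbations of PAC-Bayesian analysis by noncommuting matrices.

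## 1 INTRODUCTION

Predictive variance is attractive as a measure of EU because it can be computed without labels. Futami (2025) gave it a frequentist meaning. He identified it with a Bayesian excess risk (BER), showed that BER is at most the ordinary excess risk, and bounded the latter by PAC-Bayesian theory. This gives the chain

$$\text{EU}\ \le\ \text{excess risk}\ \le\ \text{a bound involving the KL term}.$$

He also proposed the regularized BER objective (rBER), which treats the variance and the KL term as two separate penalties.

A user who observes a small EU needs the opposite inequalities. They are false for general distributions over parameters, since a point mass at an overfitted parameter has no variance. However, VI does not return a general distribution. This raises our question: **at the solutions of VI or rBER, does the variance control the KL term and the generalization error?**

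We study this question for multilinear models, where the variational problem is nonconvex and the number of parameters may far exceed $N$. Our first contribution reverses the chain when the prior scale is learned. The two penalties of rBER are then comparable at every stationary point (Theorem 1). The excess risk is bounded by EU and an underfitting term (Theorem 2).

Our main contribution removes the condition on the prior scale. We prove a generalization bound in which the weight-norm part of the KL term is multiplied by a power of EU (Theorem 3). Consequently, small EU rules out overfitting even when the KL term is of order $N$ (Corollary 1). The exponent depends on the depth through $\lceil L/2\rceil$, and we show that this dependence is exact (Theorem 4).

## 2 PRELIMINARIES

### 2.1 Variational Inference and Excess Risk

The data $(x_i,y_i)_{i\le N}$ are i.i.d. from $\nu$, with $|y|\le1$. We write $P$ and $P_N$ for population and training averages, and $m^*(x)=\mathbb E[Y|x]$. The model $m_\theta(x)$, $\theta\in\mathbb R^d$, need not contain $m^*$.

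The prior is $\pi_\tau=N(0,\tau^2I)$. Unequal prior variances can be absorbed into the model. The variational family consists of all $q=N(\mu,\mathrm{diag}(s_j^2))$ with $s_j>0$. The conditional BER for the squared loss is $V(x)=\mathrm{Var}_q[m_\theta(x)]$, and we put

$$B_N=P_NV,\qquad B_\nu=PV,\qquad B=B_N+B_\nu .$$

Given $q$, none of these quantities involves labels.

Up to an additive constant, $N$ times the rBER objective (Futami, 2025, Eq. (16)) is

$$\mathcal L(q)=\frac N{2v^2}P_N(y-\mathbb E_qm_\theta)^2+\frac{\lambda N}{2v^2}B_N+\mathrm{KL}(q|\pi_\tau),\tag{1}$$

where $v>0$ and $0<\lambda\le1$. Standard VI with a Gaussian likelihood is the case $\lambda=1$. We call $q$ **stationary** if the gradient of $\mathcal L$ in $(\mu,s)$ vanishes. We say that **the prior scale is learned** if also $\partial\mathcal L/\partial\tau=0$.

Let $[u]$ denote $u$ clipped to $[-1,1]$. The excess risks at training and test inputs are

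$$\mathrm{ER}_N=P_N\mathbb E_q(m_\theta-m^*)^2,\qquad \mathrm{ER}_\nu=P\,\mathbb E_q([m_\theta]-m^*)^2 .$$

The decomposition in Theorem 2 of Futami (2025) gives $B_N\le \mathrm{ER}_N$.

### 2.2 Multilinear Models

**Definition 1.** *A model is multilinear of depth $L$ if $\theta=(\theta^{(1)},\dots,\theta^{(L)})$ and $m_\theta(x)$ is linear in each layer $\theta^{(\ell)}$ when the others are fixed. Its measurable dependence on $x$ is arbitrary.*

Examples include matrix completion and sensing, CP, Tucker and tensor-train regression, deep linear and linear convolutional networks, and gated networks with fixed gates. All models below are multilinear.

Let $S$ range over sets containing at most one coordinate from each layer. Write $\partial_S$ for the corresponding mixed derivative and $s_S=\prod_{j\in S}s_j$. Expanding $m_\theta$ around $\mu$ and using independence gives

$$\mathbb E_qm_\theta=m_\mu,\qquad V(x)=\sum_{S\ne\emptyset}s_S^2\,(\partial_Sm_\mu(x))^2.\tag{2}$$

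We define the generalization gap, an effective dimension and a logarithmic precision by

$$\mathrm{gap}(\mu)=(P-P_N)(y-[m_\mu])^2,\qquad \gamma=\sum_j\Big(1-\frac{s_j^2}{\tau^2}\Big),\qquad \Lambda=1+\log\frac{\tau^2}{\min_js_j^2}.$$

Throughout, $K=\lceil L/2\rceil$, and $C_L$ denotes a constant depending only on $L$.

## 3 EPISTEMIC UNCERTAINTY AND GENERALIZATION

Section 3.1 treats a learned prior scale, and Section 3.2 an arbitrary fixed one. Section 3.3 shows optimality. Proofs are in Appendixes B to D.

### 3.1 Relationships between EU, the KL Term and Excess Risk

**Theorem 1.** *Every stationary $q$ has the following properties.*

*(i) All $s_j\le\tau$, and $\ \lambda NB_N/v^2\le\gamma\le L\lambda NB_N/v^2$.*

*(ii) Each layer satisfies $|\mu^{(\ell)}|^2\le\tau^2N/(4v^2)$. With $B_0=P_N\mathrm{Var}_{\pi_\tau}[m_\theta]$,*

$$\Lambda\le1+\log\Big(1+\frac{NB_0}{v^2}\Big)+(L-1)\log\Big(1+\frac N{4v^2}\Big).$$

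*(iii) If the prior scale is learned, then $\mathbb E_q|\theta|^2=d\tau^2$ and*

$$\frac{\lambda B_N}{2v^2}\ \le\ \frac{\mathrm{KL}(q|\pi_\tau)}N\ \le\ L\Lambda\,\frac{\lambda B_N}{2v^2}.\tag{3}$$

*The upper bound requires only $\mathbb E_q|\theta|^2\le d\tau^2$.*

The quantities compared in Eq. (3) are exactly the two penalties of rBER. A PAC-Bayesian argument now gives a converse to $B_N\le\mathrm{ER}_N$. We measure underfitting by

$$\mathrm{UF}=\big(P_N(y-m_\mu)^2-P_N(y-m^*)^2\big)_+ .$$

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all $\tau,v,\lambda$ and all stationary $q$ with $\mathbb E_q|\theta|^2\le d\tau^2$,*

$$\max(\mathrm{ER}_N,\mathrm{ER}_\nu)\le3\,\mathrm{UF}+\Big(3+\frac{6\lambda L\Lambda}{v^2}\Big)B_N+\frac{11\iota}N,\tag{4}$$

*where $\iota=\log(14/\delta)+2\log(2+d|\log\tau^2|)$.*

Suppose that the mean predictor fits the training data as well as $m^*$ does. For fixed $L$ and $v$, EU and $\mathrm{ER}_N$ then agree up to a logarithmic factor and the last term of Eq. (4). If $\lambda\le v^2/(L\Lambda)$, the coefficient of $B_N$ is at most 9. This is one theoretical reason to use a small $\lambda$ in rBER.

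**Remark 1.** The underfitting term is necessary. For $L\ge2$, changing the signs of two layers preserves $\mathcal L$, so there is a stationary point with $\mu=0$. It satisfies $\mathbb E_q|\theta|^2\le d\tau^2$ and $B_N\le v^2d/(\lambda N)$, whatever $m^*$ is.

### 3.2 A Generalization Bound for an Arbitrary Prior Scale

If the prior is too narrow for the signal, $|\mu|^2/\tau^2$ can be of order $N$ while $B$ is of order $1/N$. Bounds based on $\mathrm{KL}(q|\pi_\tau)/N$ then do not tend to zero. Our main result covers this case.

**Theorem 3.** *Fix $\tau>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every mean-field Gaussian $q$ with $\max_js_j\le\tau$ satisfies*

$$|\mathrm{gap}(\mu)|\le C_L\,\Xi^2\left(\frac{|\mu|^2}{\tau^2N}\,B^{1/K}+B+\frac{\gamma+1}N\right)^{1/2},\tag{5}$$

*where $\Xi=\Lambda+\log\big(d(2+|\mu|/\tau)/\delta\big)$.*

At a stationary point, Theorem 1 controls both $|\mu|$ and $\gamma$.

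**Corollary 1.** *On the same event, every stationary $q$ satisfies*

$$|\mathrm{gap}(\mu)|\le C_L\,\Xi^2\Big(\big(1+v^{-1}\big)\,B^{\frac1{2\lceil L/2\rceil}}+N^{-1/2}\Big).\tag{6}$$

For fixed $L$, we have $\Xi=O(\log(dN/\delta))$ whenever $B_0$ and $1/v$ are at most polynomial in $N$. For matrix factorization, where $L=2$, the gap is therefore at most $\sqrt{B}+N^{-1/2}$ up to logarithms when $v$ is fixed. No condition on the rank, incoherence or sampling distribution is needed.

We briefly explain the exponent. The usual way to reduce the norm term in a PAC-Bayesian bound is to multiply the prior and posterior variances by $t>1$. This divides that term by $t$, but by Eq. (2) it can multiply $V$ by $t^L$.

We instead encode $\mu$ as a unit vector $\psi$ and represent each coordinate by a matrix $A_j$. The vector $\psi$ is almost an eigenvector of $A_j$, and only the transpose $A_j^\top$ incurs the factor $t$. We substitute $A_j^\top$ in half of the layers and $A_j$ in the others. The resulting matrix and its transpose both incur at most $t^{\lceil L/2\rceil}$. Matrix concentration then takes the place of the PAC-Bayesian change of measure.

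**Remark 2.** Among the upper bounds, only Theorem 1(ii) and its use in Corollary 1 need linear rather than affine dependence on each layer. The others also allow biases and skip connections.

### 3.3 Optimality of the Exponent

**Theorem 4.** *Fix $L\ge3$, $v>0$, $\lambda\in(0,1]$ and $\tau=1$. There are constants $c,C>0$ and, for all large $N$, a data distribution and a multilinear model of depth $L$ with $d\le LN$ such that the following holds. With probability tending to one, $\mathcal L$ has a stationary point satisfying*

$$\sup_xV(x)\le\frac CN,\qquad\Lambda\le C,\qquad \mathrm{gap}(\mu)\ge c\,N^{-\frac1{2\lceil L/2\rceil}}.$$

*For $L\ge4$, this point is a strict local minimum.*

Thus no larger exponent is possible in Eq. (6). A deep model can report, at every input, the EU of a one-parameter model while generalizing much more slowly. The example has $|\mu|^2\asymp N$, so it also shows that Theorem 1(iii) needs a condition on the prior scale.

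## 4 DISCUSSION WITH EXISTING WORK

Futami et al. (2022) and Futami (2025), building on Xu & Raginsky (2022), bound EU by excess risk. Our inequalities go in the other direction and use the stationarity equations of the objective. For exact posteriors, Watanabe (2009) relates the expected generalization gap to a posterior variance, asymptotically in a fixed model. For VI, Alquier & Ridgway (2020) obtain rates for global minimizers of tempered objectives, including in matrix completion. Our bounds are finite-sample and apply to every stationary point of the untempered objective.

For linear regression, effective-dimension identities and the equation for a learned prior scale go back to MacKay (1992). Odgers et al. (2026) show that mean-field VI overestimates the in-sample predictive variance in that model. Nakajima et al. (2013) solve VI for fully observed matrix factorization. Theorem 1 is elementary. It extends MacKay's identities using the familiar comparison between the variance and total influence of a low-degree polynomial.

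Small predictive variance is a form of flatness. Ding et al. (2024) and Gatmiry et al. (2023) prove guarantees for the flattest solutions of matrix factorization problems under assumptions such as restricted isometry. Theorem 3 makes no assumption on the inputs and covers all multilinear architectures.

Gaussian perturbation arguments are standard in PAC-Bayesian analysis (Langford & Caruana, 2001; Neyshabur et al., 2018), and Aden-Ali (2025) applies them to random tensors. The idea of halving a degree by passing to matrices comes from lower bounds for locally decodable codes (Kerenidis & de Wolf, 2004; see also Briët & Gopi, 2020). Our vectors $\psi$ are truncated coherent states (Glauber, 1963). Lemma 1 uses the method of Tropp (2012) and Minsker (2018), and the chaining step is in the spirit of Audibert & Bousquet (2007). To our knowledge, the resulting bound in terms of predictive variance and its matching lower bound are new.

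## 5 CONCLUSION AND LIMITATION

In multilinear models, small EU at a stationary point of mean-field VI guarantees a small generalization gap. With a learned prior scale, EU also determines the KL term up to depth and logarithmic factors. With an arbitrary prior scale, the optimal exponent for $L\ge3$ is $1/(2\lceil L/2\rceil)$.

The analysis concerns the squared loss, and the logarithmic factors and $C_L$ are not optimized. It does not cover trainable layers followed by nonlinear activations, because the predictive mean then depends on the variances. Theorem 4 leaves open whether global minimizers admit a better exponent.

# Supplementary Materials

## A Standard tools

We use Hoeffding's lemma, the Chernoff and bounded-differences inequalities, Brouwer's fixed point theorem, and the following two facts.

**(F1)** (See Alquier, 2021.) Let $\pi$ be a fixed prior, and suppose that $\mathbb E\,e^{h(\theta,\text{data})}\le1$ for every $\theta$. With probability at least $1-\delta$, every $q$ satisfies $\mathbb E_qh\le\mathrm{KL}(q|\pi)+\log(1/\delta)$.

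**(F2)** (Tropp, 2012, Corollary 3.3.) For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $Y$, we have $\mathbb E\,\mathrm{tr}\,e^{A+Y}\le\mathrm{tr}\,e^{A+\log\mathbb Ee^Y}$.

## B Proofs of theorems in Section 3.1

### B.1 Proof of Theorem 1

We have

$$\mathrm{KL}(q|\pi_\tau)=\frac12\sum_j\log\frac{\tau^2}{s_j^2}+\frac12\Big(\frac{|\mu|^2+\sum_js_j^2}{\tau^2}-d\Big).\tag{7}$$

(i) Put $w_S=s_S^2P_N(\partial_Sm_\mu)^2$, so that $B_N=\sum_{S\neq\emptyset}w_S$. By Eq. (2), stationarity in $s_j^2$ reads

$$1-\frac{s_j^2}{\tau^2}=\frac{\lambda N}{v^2}\sum_{S\ni j}w_S.\tag{8}$$

The right side is nonnegative. Sum over $j$ and use $1\le|S|\le L$.

(ii) Replace $\mu^{(\ell)}$ by $(1+\eta)\mu^{(\ell)}$. This multiplies $m_\mu$ by $1+\eta$, and each $w_S$ by either $1$ or $(1+\eta)^2$. The derivative of $\mathcal L$ at $\eta=0$ vanishes, so

$$\frac{|\mu^{(\ell)}|^2}{\tau^2}\le\frac N{v^2}P_N\big((y-m_\mu)m_\mu\big)\le\frac N{4v^2}.$$

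The second-moment matrix of each layer under $q$ is therefore at most $\tau^2(1+N/4v^2)I$. The prior predictive variance at $x$ is $\tau^{2L}$ times the sum of squared coefficients of the polynomial $m_\theta(x)$. Dividing Eq. (8) by $s_j^2/\tau^2$ now gives

$$\frac{\tau^2}{s_j^2}-1=\frac{\lambda N\tau^2}{v^2}P_N\mathbb E_q(\partial_jm_\theta)^2\le\frac{NB_0}{v^2}\Big(1+\frac N{4v^2}\Big)^{L-1}.$$

This proves the bound on $\Lambda$.

(iii) Stationarity in $\tau$ says that the last bracket in Eq. (7) is zero. Under the weaker condition, it is nonpositive. For $0<u\le1$,

$$1-u\le\log(1/u)\le(1-u)\big(1+\log(1/u)\big).$$

Hence $\gamma\le\sum_j\log(\tau^2/s_j^2)\le\Lambda\gamma$, and part (i) finishes the proof. □

### B.2 Proof of Theorem 2

For a predictor $f$, let $\ell_f=(y-f)^2-(y-m^*)^2$ and $\Delta=f-m^*$. Then $\ell_f=\Delta^2-2(y-m^*)\Delta$, and Hoeffding's lemma gives $\mathbb E[e^{-\ell_f/4}|x]\le e^{-\Delta^2/8}$.

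If $|f|\le1$, then $\Delta^2/8\le1/2$. Since $e^{-u}\le1-3u/4$ on $[0,1/2]$, we also get $Pe^{-\ell_f/4}\le\exp(-\frac3{32}P\Delta^2)$. Thus (F1) applies to both

$$h=\tfrac N8P_N(m_\theta-m^*)^2-\tfrac N4P_N\ell_{m_\theta}\quad\text{and}\quad h=\tfrac{3N}{32}P([m_\theta]-m^*)^2-\tfrac N4P_N\ell_{[m_\theta]}.$$

Apply it to the priors of variance $e^{k/d}$, $k\in\mathbb Z$, with failure probability $\delta/(8(1+k^2))$ for each $k$ and each $h$. These probabilities sum to less than $\delta$.

Given $\tau$, take $k=\lceil d\log\tau^2\rceil$. By Eq. (7), this change of prior increases the KL term by at most $1/2$. Clipping cannot increase the loss, so in both cases $\mathbb E_qP_N\ell\le\mathrm{UF}+B_N$. We obtain

$$\max(\mathrm{ER}_N,\mathrm{ER}_\nu)\le\frac83(\mathrm{UF}+B_N)+\frac{32}3\cdot\frac{\mathrm{KL}(q|\pi_\tau)+\iota}N .$$

Now use the upper bound in Eq. (3). □

## C Proofs of results in Section 3.2

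By rescaling the parameters, we assume that $\tau=1$.

### C.1 Concentration of quadratic forms

**Lemma 1.** *Let $H(x,y)$ be symmetric $D\times D$ matrices with $\|H\|\le4$, and let $0<\epsilon\le1$. With probability at least $1-\delta$, every unit vector $\psi$ satisfies*

$$|(P-P_N)\langle\psi,H\psi\rangle|\le3\sqrt{\frac{(W+\epsilon)\log(16D/(\epsilon\delta))}N},\qquad W=(P+P_N)\|H\psi\|^2 .$$

*Proof.* For real $u$, we have $(1+u+u^2/2)(1-u+u^2/2)\ge1$ and $1-u+u^2/2\le e^{-u+u^2/2}$. Hence $e^{u-u^2/2}\le1+u+u^2/2$. For $Y=\eta H-\eta^2H^2/2$ with $\eta>0$, it follows that

$$\log Pe^Y\preceq Pe^Y-I\preceq\eta PH+\eta^2PH^2/2 .$$

Iterating (F2) gives $\mathbb E\,\mathrm{tr}\exp\sum_i(Y_i-\log Pe^Y)\le D$. By Markov's inequality, with probability at least $1-De^{-E}$, every unit $\psi$ satisfies

$$(P_N-P)\langle\psi,H\psi\rangle\le\frac{\eta W}2+\frac E{\eta N}.$$

Take $E=\log(16D/(\epsilon\delta))$. Apply this bound to $\pm H$ and to $\eta=\sqrt{E/(Nw)}$, where $w=2^i\epsilon$ and $0\le i\le\lceil\log_2(33/\epsilon)\rceil$. There are at most $16/\epsilon$ choices in total. Since $W\le32$, some $w$ lies in $[W+\epsilon,2(W+\epsilon)]$, and this value gives the claim. □

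### C.2 Encoding the parameters

Fix $R,t,\Lambda_0\ge1$ and an integer $k\ge0$. Call $(\mu,s)$ *admissible* if $|\mu|\le R$, all $s_j^2\in[e^{-\Lambda_0},1]$, and at most $k$ indices have $s_j^2<1/2$. Put

$$\mathcal D(t)=\big(R^2/t+k+\log 2R\big)\big(\Lambda_0+\log 2dR\big),\qquad |u|_s^2=\sum_js_j^2u_j^2 .$$

**Lemma 2.** *For each layer, there are a Euclidean space of dimension at most $e^{C\mathcal D(t)}$ and matrices $A_j$ on it, indexed by the coordinates of that layer, with the following property. For every admissible $(\mu,s)$, there is a unit vector $\psi$ such that, for all $u$,*

$$\Big\|\sum_ju_j(A_j-\mu_j)\psi\Big\|\le|u|_s,\qquad\Big\|\sum_ju_j(A_j^\top-\mu_j)\psi\Big\|\le\sqrt{2t}\,|u|_s.\tag{9}$$

*The constant $C$ is universal, and the matrices do not depend on $(\mu,s)$.*

*Proof.* All indices below belong to the given layer. Let $n=\lceil15R^2/t+\log(8R^2)\rceil$. Give real polynomials in variables $\zeta_j$ the inner product for which monomials are orthogonal and $\|\zeta^\alpha\|^2=\alpha!$. Multiplication by $\zeta_j$ is then adjoint to $\partial/\partial\zeta_j$.

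Let $\mathcal F$ be the subspace of degree at most $n$, so that $\dim\mathcal F\le(d+1)^n$. On $\mathcal F$, the transpose of $\partial_u=\sum_ju_j\,\partial/\partial\zeta_j$ is multiplication by $u\cdot\zeta$ followed by projection onto $\mathcal F$. The product rule gives

$$\|\partial_u^\top f\|^2\le\|(u\cdot\zeta)f\|^2=\|\partial_uf\|^2+|u|^2\|f\|^2.\tag{10}$$

Let $h=e^{-\Lambda_0/2}/(2\sqrt d)$. Our space is an orthogonal sum of copies of $\mathcal F$, one for each pair $(J,c)$ with $|J|\le k$ and $c\in(h\mathbb Z\cap[-R,R])^J$. There are at most $(1+d(2R/h+1))^k$ pairs, which proves the dimension bound. On the copy $(J,c)$, set

$$A_j=c_jI\quad(j\in J),\qquad A_j=\sqrt{t/2}\;\partial/\partial\zeta_j\quad(j\notin J).$$

Given $(\mu,s)$, let $J=\{j:s_j^2<1/2\}$, and obtain $c$ by rounding $\mu_J$ toward zero. Let $b=\sqrt{2/t}\,\mu_{J^c}$. In the copy $(J,c)$, define

$$f_i=\frac{(b\cdot\zeta)^i}{i!},\qquad f=\sum_{i=0}^nf_i,\qquad\psi=\frac f{\|f\|}.$$

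Here $\|f\|\ge1$. Since $n\ge e^2|b|^2$,

$$\|f_n\|^2=\frac{|b|^{2n}}{n!}\le\Big(\frac{e|b|^2}n\Big)^n\le e^{-n}\le\frac1{8R^2}.$$

For $j\notin J$, we have $(A_j-\mu_j)f=-\mu_jf_n$. The first norm in Eq. (9) is therefore at most

$$h\sqrt d\,|u_J|+R\,|u_{J^c}|\,\|f_n\|\le\tfrac12|u|_s+\tfrac12|u|_s .$$

On this copy, $\sum_ju_j(A_j-\mu_j)$ is a scalar plus $\sqrt{t/2}\,\partial_{u_{J^c}}$. Transposition does not change the cross term in its squared norm at $\psi$. By Eq. (10), it increases that squared norm by at most $\frac t2|u_{J^c}|^2\le t|u|_s^2$. Since $1+t\le2t$, the second bound follows. □

**Lemma 3.** *There are symmetric matrices $M(x)$ of dimension at most $e^{CL\mathcal D(t)}$ such that every admissible $(\mu,s)$ has a unit vector $\psi$ with*

$$\|(M(x)-m_\mu(x))\psi\|^2\le2^L(2t)^KV(x)\quad\text{for all }x.$$

*Proof.* Take the tensor product of the spaces in Lemma 2, and let $\psi=\psi_1\otimes\dots\otimes\psi_L$. Let $O_j=A_j^\top$ in the first $K$ layers and $O_j=A_j$ in the others, each acting on its own tensor factor.

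Define $\hat m(x)$ by substituting $O_j$ for $\theta_j$ in $m_\theta(x)$. Matrices from different layers commute, and no monomial uses a layer twice. Hence

$$\hat m-m_\mu=\sum_{S\ne\emptyset}\partial_Sm_\mu\prod_{j\in S}(O_j-\mu_j).$$

Group the terms by the set $T$ of layers that $S$ meets, and let $V_T$ be the corresponding part of Eq. (2). By Eq. (9), the map

$$u\mapsto\sum_j(u_j/s_j)(O_j-\mu_j)\psi_\ell$$

has norm at most $\sqrt{2t}$ for $\ell\le K$, and at most 1 otherwise.

Apply the tensor product of these maps over $\ell\in T$ to the array $(s_S\partial_Sm_\mu)_S$, and tensor with the remaining unit vectors $\psi_\ell$. The result is group $T$ applied to $\psi$. Operator norms multiply under tensor products, so its norm is at most $(2t)^{K/2}\sqrt{V_T}$. Summing over $T$ and using Cauchy–Schwarz gives the claimed bound for $\hat m$.

The same bound holds for $\hat m^\top$, which has transposes in $L-K\le K$ layers. Take $M=(\hat m+\hat m^\top)/2$. □

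### C.3 Proof of Theorem 3

Consider integers $r,k,j\ge0$ and $\Lambda_0\ge1$. Let $M_j$ be the matrices of Lemma 3 for $R=2^r$ and $t=2^j$. The function $\phi_y(u)=(y-[u])^2$ is 4-Lipschitz and takes values in $[0,4]$. Using the spectral calculus, define

$$\Phi_j=\phi_y(M_j(x)),\qquad H_j=\Phi_j\otimes I-I\otimes\Phi_{j+1}.$$

Both have norm at most 4. Apply Lemma 1 to each, with $\epsilon=R^{-2}$ and failure probability

$$\frac\delta2\prod_{i\in(r,k,j,\Lambda_0)}\frac1{(i+1)(i+2)} .$$

All these bounds hold together with probability at least $1-\delta$.

Now fix $q$. We may assume that $B\le1$, since $|\mathrm{gap}|\le4$. Choose the least $r$ with $R\ge|\mu|$, and put $k=\lfloor2\gamma\rfloor$ and $\Lambda_0=\lceil\Lambda\rceil$. Then $(\mu,s)$ is admissible and $R^2\le4|\mu|^2+1$. For $j\le2r$, the logarithm in Lemma 1 is at most

$$E_j=C_L\,\Xi\,(R^22^{-j}+\gamma+\Xi).$$

Let $\psi_j$ be the vector from Lemma 3 at level $j$. Put $g=\phi_y(m_\mu(x))$ and $g_j=\langle\psi_j,\Phi_j\psi_j\rangle$. Expanding $\psi_j$ in an eigenbasis of $M_j(x)$ shows that

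$$\|(\Phi_j-g)\psi_j\|^2\le16\,\|(M_j-m_\mu)\psi_j\|^2\le C_L2^{jK}V(x).\tag{11}$$

Let $j^*$ be the least $j$ for which $2^{jK}B\ge1$ or $j=2r$. Decompose

$$g=(g-g_0)+\sum_{j<j^*}(g_j-g_{j+1})+g_{j^*}.$$

By Eq. (11), the first term contributes at most $C_L\sqrt B$ to $|(P-P_N)g|$.

For $j<j^*$, the difference $g_j-g_{j+1}$ is the quadratic form of $H_j$ at $\psi_j\otimes\psi_{j+1}$. Subtracting $g$ from both $\Phi_j$ and $\Phi_{j+1}$ leaves $H_j$ unchanged, so Eq. (11) gives $W\le C_L2^{jK}B$. Moreover, $2^{jK}B<1$ implies $2^{j(K-1)}B\le B^{1/K}$. Therefore

$$(W+R^{-2})E_j\le C_L\,\Xi\,(R^2B^{1/K}+\gamma+\Xi).\tag{12}$$

For the last term $g_{j^*}$, we have $W\le32$ and $R^22^{-j^*}\le R^2B^{1/K}+1$. Thus Eq. (12) holds for it too.

There are $j^*+1\le C\Xi$ such terms. By Lemma 1, each contributes at most

$$C_L\,\Xi\sqrt{(|\mu|^2B^{1/K}+\gamma+1)/N}.$$

Summing proves Eq. (5). □

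### C.4 Proof of Corollary 1

Again assume that $B\le1$, so that $B\le B^{1/K}$. Theorem 1 gives $s_j\le\tau$, $\ |\mu|^2/(\tau^2N)\le L/(4v^2)$ and $\gamma/N\le LB/v^2$. Substitute these in Eq. (5). □

## D Proof of Theorem 4

The construction has one frequent input and many rare inputs, which we call cells. The frequent input creates two stationary positions for the weights of each cell. The prediction in that cell is flat to order $K-1$ at both positions. Choosing the positions according to the sample therefore overfits at very little cost in variance.

Let $n=2\lceil N^{1-1/K}/2\rceil$ and $\varepsilon=n/N\asymp N^{-1/K}$. Note that $K\ge2$. We will choose a small constant $\kappa\in(0,1/4]$. Constants in $O(\cdot)$ depend only on $L$ and $v$.

### D.1 Data and model

With probability $1/2$, let $(x,y)=(0,1)$. Otherwise, let $x$ be uniform on $\{1,\dots,n\}$ and $y=\kappa+\xi$, where $\xi$ is independent and uniform on $\{\pm1/2\}$.

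For a polynomial $F(\beta)=\sum_kF_k\beta^k$ of degree at most $L$, define

$$\tilde F(a,b)=\sum_{A\subseteq\{1,\dots,L\}}F_{|A|}\binom L{|A|}^{-1}\prod_{\ell\in A}b_\ell\prod_{\ell\notin A}a_\ell,\qquad a,b\in\mathbb R^L .$$

This function is symmetric and multilinear in the pairs $(a_\ell,b_\ell)$. At $(\mathbf 1,\beta\mathbf 1)$, its derivative in $k$ distinct $b$-variables is $F^{(k)}(\beta)(L-k)!/L!$.

Choose $\omega$, $F$ and $\chi$ as follows.

| Depth | $\omega$ | $F(\beta)$ | $\chi$ |
|---|---|---|---|
| $L=3$ | $0$ | $2+\beta^3$ | $5/2$ |
| $L\ge4$ | $-1$ | $3+L(6\beta^2-\beta^4-5)/8$ | $3$ |

Let $G$ satisfy $G(\omega)=0$, $G(1)=1$ and $G'(\beta)\propto((\beta-\omega)(1-\beta))^{K-1}$. Its degree is $2K-1\le L$.

We describe layer $\ell$ by $w_\ell=(a_\ell,b_{\ell1},\dots,b_{\ell n})$, with the Hilbert norm

$$\|w_\ell\|^2=2a_\ell^2+\frac1n\sum_cb_{\ell c}^2 .$$

The actual parameter is $\theta^{(\ell)}=\sqrt{\rho N}\,(\sqrt2a_\ell,\,b_{\ell\cdot}/\sqrt n)$, where $\rho=1/(8\chi v^2)$. Thus $|\theta^{(\ell)}|^2=\rho N\|w_\ell\|^2$. The model is

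$$m(0)=\frac{\Pi(w)}{2\chi},\qquad\Pi(w)=\frac1n\sum_c\tilde F(a,b_{\cdot c}),\qquad m(c)=\kappa\,\tilde G(a,b_{\cdot c}).$$

It is multilinear, with $d=L(n+1)$. Below, $w$ denotes these coordinates of the mean $\mu$. Gradients and Hessians in $w$ refer to the Hilbert norm, and $\|\cdot\|_\infty$ is the largest absolute coordinate.

### D.2 The sample

Let $N_c$ count the observations at input $c$. For $c\ge1$, let $\eta_c$ be the sum of their noises, and put

$$D_c=\kappa^2\Big(\frac1{2n}-\frac{N_c}N\Big)-\frac{2\kappa\eta_c}N .$$

Split the cells into fixed pairs $(c,c')$. With probability tending to one, $N_c\le N/n$ for all $c\ge1$, and

$$\Big|\frac{N_0}N-\frac12\Big|+\Big|\sum_cD_c\Big|=o(\sqrt\varepsilon),\qquad\sum_c\Big(\Big|\frac{N_c}N-\frac1{2n}\Big|+\frac{|\eta_c|}N\Big)\le2\sqrt\varepsilon,\tag{13}$$

$$\sum_{\text{pairs}}|D_c-D_{c'}|\ge c_0\kappa\sqrt\varepsilon\tag{14}$$

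for a universal $c_0>0$.

Indeed, the bound on $N_c$ follows from Chernoff's inequality. By Cauchy–Schwarz, the two quantities in Eq. (13) have means $O(N^{-1/2})$ and at most $1.1\sqrt\varepsilon$.

For Eq. (14), note that $N(D_c-D_{c'})$ is a sum of $N$ i.i.d. centered variables, bounded by $2\kappa$ and with variance $(\kappa^2+\kappa^4)/n$. Its fourth moment is at most a constant times its squared variance. By Hölder's inequality, its absolute mean is at least a constant times $\kappa\sqrt{N/n}$.

All three quantities have bounded differences $O(1/N)$. Their fluctuations are therefore $O_P(N^{-1/2})=o_P(\sqrt\varepsilon)$. We work on the resulting event.

In each pair, set $\sigma_c=\omega$ for the cell with the larger $D_c$, breaking ties arbitrarily, and set $\sigma_c=1$ for the other. Define

$$e=(1,\sigma),\qquad w^0=(e,\dots,e),\qquad\mathcal B=\{w:\|w-w^0\|_\infty\le\sqrt\varepsilon\}.$$

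### D.3 The leading part of the objective

Let

$$\mathcal E(w)=\frac12\sum_\ell\|w_\ell\|^2+\frac{(2\chi-\Pi(w))^2}{2\chi}.$$

In both cases of the table, $F'(\sigma_c)=L\sigma_c$ and $F(\sigma_c)=2+\sigma_c^2$. Hence $\Pi(e,\dots,e,\cdot)=\langle e,\cdot\rangle$ and $\Pi(w^0)=\|e\|^2=\chi$. It follows that $\nabla\mathcal E(w^0)=0$.

Define $T$ by $\Pi(e,\dots,e,h,h')=\langle Th,h'\rangle$. Direct differentiation gives

$$T(a,b)=\big(a,(\sigma_cb_c)_c\big)\quad(L=3),\qquad T(a,b)=\Big(\frac a2+\frac1{2n}\sum_c\sigma_cb_c,\ a\sigma\Big)\quad(L\ge4).$$

For $L=3$, its eigenvalues are 0 and 1. For $L\ge4$, they are $0$, $-1/2$ and $1$, and the last is simple with eigenvector $e$.

The Hessian of $\mathcal E$ at $w^0$ is

$$H=I-(\mathbf 1\mathbf 1^\top-I_L)\otimes T+\chi^{-1}\langle w^0,\cdot\rangle w^0 .$$

Its eigenvalue along $w^0$ is 2. Its other eigenvalues have the form $1+\vartheta$ or $1-(L-1)\vartheta$, where $\vartheta$ is an eigenvalue of $T$. For $L\ge4$, the second form with $\vartheta=1$ would occur only along $w^0$. Thus $H$ is invertible for $L=3$, and $H\succeq I/2$ for $L\ge4$.

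We also have $\|H^{-1}\|_{\infty\to\infty}=O(1)$. To see this, consider the two classes of cells, $\{\sigma_c=1\}$ and $\{\sigma_c=\omega\}$. Split a vector into a part that is constant on each class and a part with $a=0$ and zero mean on each class. This splitting is bounded in $\|\cdot\|_\infty$ and is preserved by $H$. On the first subspace, $H$ is a fixed invertible $3L\times3L$ matrix. On the second, it acts cell by cell through fixed invertible $L\times L$ matrices.

Each component of $\nabla\mathcal E$ is a fixed polynomial in $a$, the coordinates of one cell, and cell averages of fixed polynomials. Therefore, on $\mathcal B$,

$$\|\nabla\mathcal E(w)-H(w-w^0)\|_\infty=O(\varepsilon),\qquad\|\nabla^2\mathcal E(w)-H\|=O(\sqrt\varepsilon).\tag{15}$$

### D.4 The remaining terms

Write $U=\sum_iV(x_i)$ and $\tilde G_c=\tilde G(a,b_{\cdot c})$. Up to terms that do not depend on $w$,

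$$\frac{\mathcal L}{\rho N}=\mathcal E+\Big(\frac{2N_0}N-1\Big)\frac{(2\chi-\Pi)^2}{2\chi}+\frac{4\chi}N\sum_c\Big(\kappa^2N_c(\tilde G_c-1)^2-2\kappa\eta_c\tilde G_c\Big)+\frac{4\chi\lambda}NU.\tag{16}$$

We bound the last three terms for $w\in\mathcal B$ and $s^2\in[0,1]^d$.

*The frequent input.* By Eq. (13), the second term has gradient $o(\sqrt\varepsilon)$ in $\|\cdot\|_\infty$ and Hessian $o(1)$.

*The cell losses.* We have $\tilde G(a,b)=(\prod_\ell a_\ell)\,\tilde G(\mathbf 1,b/a)$, and the derivatives of $G$ of orders $1,\dots,K-1$ vanish at $\omega$ and 1. Hence, on $\mathcal B$,

$$\text{every derivative of }\tilde G_c\text{ in }k\ge1\text{ of the }b\text{-variables is }O\big(\varepsilon^{(K-k)_+/2}\big).\tag{17}$$

At $w^0$, either $\tilde G_c=1$ or the full gradient of $\tilde G_c$ is zero. The first derivatives of $(\tilde G_c-1)^2$ are therefore $O(\sqrt\varepsilon)$ on $\mathcal B$.

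For the terms containing $\eta_c$, use $|\eta_c|\le N/n$ and Eq. (17) in the $b$-directions, and Eq. (13) in the $a$-directions. Together with $N_c\le N/n$, this shows that the third term of Eq. (16) has gradient $O(\kappa\sqrt\varepsilon)$ in $\|\cdot\|_\infty$. It is a cell average of functions with second derivatives $O(\kappa)$, so its Hessian is $O(\kappa)$.

*The variance.* In the original parameters, let $W_k(x)=\sum_{|S|\ge k}(\partial_Sm_\mu(x))^2$. Differentiation brings a factor $O(N^{-1/2})$ in an $a$-coordinate and $O(\sqrt\varepsilon)$ in a $b$-coordinate. By Eq. (17),

$$W_1(c)=O\big(\kappa^2(N^{-1}+\varepsilon^K)\big)=O(\kappa^2/N).$$

At input 0, a nonzero derivative involving $b$-coordinates uses a single cell and has an additional factor $1/n$. Hence $W_1(0)=O(N^{-1}+\varepsilon/n)=O(1/N)$, and similarly $W_2(0)=O(\varepsilon/N)$. For large $N$, we obtain

$$\sup_xV(x)=O(1/N),\qquad\sum_iW_1(x_i)=O(1),\qquad\sum_iW_2(x_i)=O(\kappa^2).\tag{18}$$

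Now differentiate Eq. (2) along unit vectors in $(\mu,s^2)$. One or two derivatives in $\mu$ turn the array $(\partial_Sm_\mu)_{S\ne\emptyset}$ into an array of squared norm $O(W_2)$. The first and second derivatives of $s_S^2$ are $O(1)$, and the second vanish when $|S|=1$.

By Cauchy–Schwarz and Eq. (18), both $|\nabla_\mu U|$ and the norm of the Hessian of $U$ in $(\mu,s^2)$ are $O(\kappa)$. Since $\|\cdot\|_\infty\le\sqrt n\,\|\cdot\|$, the gradient of $U/N$ in $w$ is $O(\kappa\sqrt\varepsilon)$ in $\|\cdot\|_\infty$.

### D.5 The stationary point and its gap

Eq. (15) and Appendix D.4 give, for large $N$,

$$\nabla_w\frac{\mathcal L}{\rho N}=H(w-w^0)+g(w,s^2),\qquad\|g\|_\infty=O(\kappa\sqrt\varepsilon),$$

where $g$ is continuous on $\mathcal B\times[0,1]^d$. For small enough $\kappa$, the continuous map

$$w\mapsto w^0-H^{-1}g(w,s^2),\qquad s_j^2\mapsto\Big(1+\frac\lambda{v^2}\frac{\partial U}{\partial s_j^2}\Big)^{-1}$$

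sends this set into itself. Brouwer's theorem gives a fixed point, which is a stationary point of $\mathcal L$. Eq. (18) gives the required bound on $V$. It also gives $0\le\partial U/\partial s_j^2=O(1)$, so $\Lambda=O(1)$.

Suppose that $L\ge4$. Under the isometry between $\mu$ and $\sqrt{\rho N}\,w$, the Hessian of $\mathcal L$ in $(\mu,s^2)$ is within $O(\kappa)$ of

$$H\oplus\mathrm{diag}\big(1/(2s_j^4)\big)\succeq I/2 .$$

For small $\kappa$, the point is therefore a strict local minimum.

Finally, all mean predictions lie in $[-1,1]$, so clipping has no effect. Put $u_c=\kappa-m_\mu(c)=\kappa\mathbf 1\{\sigma_c=\omega\}+O(\sqrt\varepsilon)$. The loss in cell $c$ is $1/4+2\xi u_c+u_c^2$. By Eqs. (13) and (14),

$$\mathrm{gap}(\mu)=\sum_{c:\,\sigma_c=\omega}D_c+o(\sqrt\varepsilon)=\frac12\sum_cD_c+\frac12\sum_{\text{pairs}}|D_c-D_{c'}|+o(\sqrt\varepsilon)\ge\frac{c_0\kappa}4\sqrt\varepsilon$$

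for large $N$. Since $\sqrt\varepsilon\ge N^{-1/(2K)}$, this proves Theorem 4. □
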